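\documentclass[draftcls, onecolumn, 12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\mb}{\mathbf}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{construction}{\textbf{Construction}}

\begin{document}

\title{Order-Optimal Broadcast Summaries for Message Passing Node Computations over Finite Commutative Monoids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A node in a message passing algorithm receives $x_1,\ldots,x_n$ and returns to neighbor $j$ the aggregate $y_j$ of all incoming messages other than $x_j$. For addition and for the minimum, the node can instead broadcast one short summary, from which neighbor $j$ obtains $y_j$ by using $x_j$. We prove that such a summary exists for every commutative monoid with $2^w$ elements: $7w$ bits suffice for all $n$, while some monoids need $(4-o(1))w$ bits. With variable-length coding, six times the average length of a partial aggregate suffices, up to an additive logarithmic term, and the factor six is optimal. A summary of $O(r^4w\log r)$ bits allows any $r\geq 2$ messages to be excluded. The decoding tables for these results come from a probabilistic argument. We also give two explicit serial processors. One uses a read-only random order, $O(w+\log n)$ bits of memory and at most $5n$ expected reads. The other is deterministic and builds a summary of $O(w^2)$ bits in one pass. Finally, if the monoid is not a group and no wire is wider than a message, then even a circuit of arbitrary two-input lookup tables needs $3n-6$ nodes, so the known complexity-optimal structures are optimal among all such circuits.
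\end{abstract}

\section{Introduction}

Message passing on a graph underlies iterative decoding, smoothing and probabilistic inference \cite{KFL}. Its basic step takes place at a node with $n$ neighbors. The node receives $\mb x=(x_1,\ldots,x_n)$ and produces $\mb y=(y_1,\ldots,y_n)$, where
\[
y_j=x_1\cdots x_{j-1}x_{j+1}\cdots x_n .
\]
In this paper the messages have $w$ bits, and the product is any associative and commutative operation with an identity. Examples are the min-sum rule of low-density parity-check (LDPC) decoders \cite{Chen}, the $(\min,+)$ convolution at a nonbinary check node \cite{DF} with saturating nonnegative metrics, and the sum of subspaces.

There are two familiar ways to organize this computation. The first uses a \emph{structure}, which is a directed acyclic graph in which each $y_j$ is the root of a tree over the other $n-1$ inputs. He, Cai and Zhou \cite{HCZ} proved that the smallest two-input structures have $3n-6$ computation nodes. Lu, He and Tang \cite{LHT} developed multi-input structures, and Lu, He, Tang and Ma \cite{LHTM} improved the tradeoff between complexity and latency. Structures work for every operation. However, they deliver a separate message to each neighbor, and their usual serial implementation stores $\Theta(n)$ messages. Checkpointing \cite{Griewank} lowers the storage to $O(\log n)$ messages by using $O(n\log n)$ reads.

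The second way is to compute one short \emph{summary} and let each neighbor remove its own contribution. For addition, the summary is the total. For the minimum, it is the pair of smallest inputs. For instance, $\mb x=(5,3,8,6,4,9,7)$ has summary $(3,4)$: the neighbor that sent $3$ outputs $4$, and all others output $3$. Such summaries save memory, and broadcasting them saves wiring \cite{DCK}. Each of them relies on a special property of its operation. Indeed, \cite{HCZ} observes that designs based on two minima suit only the minimum, whereas structures are general.

This raises the question of which operations have a short summary. Two general bounds are elementary. One can send all $nw$ input bits. One can also send the set of values that occur together with the product of the repeated occurrences, which takes $2^w+w$ bits. Work on machine unlearning removes inputs from mergeable aggregates by giving each input its own ticket \cite{Ghazi}, which is not a broadcast. To our knowledge, no general bound that is polynomial in $w$ and independent of $n$ was known.

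We show that a summary of a constant number of messages always exists, and we determine what is possible when messages cannot be widened at all.
\begin{itemize}
\item For the scenario where the node broadcasts, $7w$ bits suffice for every $n$ (Theorem \ref{thm:upper}), and $(4-o(1))w$ bits can be necessary (Theorem \ref{thm:lower}). For variable-length messages, we obtain the optimal overhead factor, which is six. Any $r$ inputs can be excluded with an overhead polynomial in $r$ (Theorem \ref{thm:several}).
\item For the scenario where the node works serially, a processor with a read-only random order computes $\mb y$ without error, using $O(w+\log n)$ bits of memory and at most $5n$ expected reads (Theorem \ref{thm:serial}). A deterministic processor builds a summary of $O(w^2)$ bits in one pass (Theorem \ref{thm:det}).
\item For the scenario where every wire carries one message, no circuit of two-input lookup tables (LUTs) has fewer than $3n-6$ nodes, unless the operation is a group operation (Theorem \ref{thm:lut}). The bound extends to multi-input LUTs when an $i$-input node is counted as $i-1$ nodes.
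\end{itemize}
The upper bounds concern summary width and memory. They do not give small logic: the decoding table for the $7w$-bit summary has $2^{8w}$ entries and is not explicit. Exact associativity is required, so quantized rules that are only approximately associative are not covered.

Section \ref{sec:pre} collects notation and a lemma on random subsets. Section \ref{sec:def} defines summaries. Sections \ref{sec:broadcast}, \ref{sec:serial} and \ref{sec:lut} treat the three scenarios in turn, and Section \ref{sec:con} lists the questions that remain.

\section{Preliminaries}\label{sec:pre}

This section fixes the algebraic and probabilistic notation. We write $[n]\triangleq\{1,\ldots,n\}$, and $\log$ has base two.

\subsection{Monoids}

Throughout, $G$ is a finite commutative monoid with identity $1$. Its order is $q\geq 2$, and $w\triangleq\log q$. For $\mb x\in G^n$ and $S\subseteq[n]$, define $X_S\triangleq\prod_{j\in S}x_j$, so that $X_\emptyset=1$ and $y_j=X_{[n]\setminus\{j\}}$. We say that $x$ \emph{divides} $g$, written $x\mid g$, if $xz=g$ for some $z\in G$. Such a $z$ need not be unique.

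This setting includes every order-independent function on finite strings that is computed by a machine with $q$ states. Call two strings equivalent if the function agrees on them after every common continuation. The classes form a commutative monoid of order at most $q$, and the class of a string determines the value of the function.

\subsection{Random Subsets}

Let $N$ be a finite set, and let $h(A,B)$ be a real function of two disjoint subsets of $N$. Define
\[
\Delta_jh(A,B)\triangleq h(A\cup\{j\},B\setminus\{j\})-h(A\setminus\{j\},B\setminus\{j\}).
\]
Under the expectation $\E_{a,b}$, each index independently lies in $A$ with probability $a$, in $B$ with probability $b$, and in neither set otherwise. Put $I_h(a,b)\triangleq\sum_{j\in N}\E_{a,b}\Delta_jh$. The next lemma is a form of the Margulis--Russo formula \cite{Russo}.

\begin{lemma}\label{lem:russo}
For $0\leq b<1$ and $0\leq a\leq 1-b$, we have $\E_{a,b}\sum_{j\in B}\Delta_jh=b\,I_h(a,b)$. Moreover,
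\[
\int_0^{1-b}I_h(a,b)\,da=\E_{0,b}\big[h(N\setminus B,B)-h(\emptyset,B)\big].
\]
\end{lemma}

\begin{IEEEproof}
The value of $\Delta_jh$ does not depend on where $j$ lies, which gives the first identity. For the second, give each $j$ its own probability $a_j$ of lying in $A$. The expectation of $h$ is affine in $a_j$, with slope $\E\Delta_jh$. Hence $I_h(a,b)=\frac{\partial}{\partial a}\E_{a,b}h$, and we integrate.
\end{IEEEproof}

A \emph{random partition} $(S_1,S_2,S_3)$ of $[n]$ is generated as follows. Draw a mark for each index and two cut points, all independent and uniform on $[0,1]$. The cut points form three intervals, of lengths $p_1,p_2,p_3$, and $S_i$ is the set of indices with marks in the $i$-th interval. Subscripts of parts are taken modulo $3$. Each pair $(p_i,p_{i+1})$ has density $2$ on the triangle $p_i+p_{i+1}\leq 1$, so $p_i$ has density $2(1-p_i)$.

\section{Summaries for Node Computation}\label{sec:def}

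\begin{definition}
A broadcast scheme with input size $n$ consists of an encoder $\sigma:G^n\to\{1,2,\ldots\}$ and decoders $\psi_1,\ldots,\psi_n$ such that
\[
\psi_j(\sigma(\mb x),x_j)=y_j\qquad\text{for all }\mb x\in G^n\text{ and }j\in[n].
\]
We call $\sigma(\mb x)$ the summary and $\log\sigma(\mb x)$ its length. The largest length is the width of the scheme.
\end{definition}

To allow variable-length messages, fix a positive probability distribution $\mu$ on $G$, and regard $-\log\mu(g)$ as the length of $g$. For a given $\mb x$, define
\[
f(b)\triangleq\E_{0,b}\big[-\log\mu(X_B)\big],\qquad \bar\ell(\mb x)\triangleq\int_0^1f(b)\,db .
\]
Equivalently, $\bar\ell(\mb x)$ is the average length of the $n+1$ prefix products when the inputs are put in a uniformly random order. For uniform $\mu$, we have $\bar\ell(\mb x)=w$.

\begin{definition}
A guess is a tuple $(\phi_1,\ldots,\phi_n)$ of maps $G\to G$. It is correct on $\mb x$ if $\phi_j(x_j)=y_j$ for every $j\in[n]$.
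\end{definition}

A list that contains a correct guess for every input gives a broadcast scheme: the summary is the position of the first correct guess. The following standard covering argument (cf.\ \cite{Lovasz}) produces such a list.

\begin{lemma}\label{lem:cover}
Let $\mathcal X\subseteq G^n$ be nonempty and let $\kappa>\ln|\mathcal X|$. Suppose that one random guess is correct on each $\mb x\in\mathcal X$ with probability at least $\epsilon(\mb x)>0$. Then there is a list in which each $\mb x\in\mathcal X$ has a correct guess among the first $\lceil\kappa/\epsilon(\mb x)\rceil$ entries.
\end{lemma}

\begin{IEEEproof}
Draw the entries independently. The condition fails for a given $\mb x$ with probability at most $e^{-\kappa}$, and $|\mathcal X|e^{-\kappa}<1$.
\end{IEEEproof}

It therefore suffices to let all $n$ neighbors guess their messages, without communication, so that the probability that all of them are right does not decay with $n$.

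\section{Order-Optimal Broadcast Summaries}\label{sec:broadcast}

Section \ref{sub:upper} constructs such a guess and derives the upper bounds. Section \ref{sub:lower} gives the lower bounds. Section \ref{sub:several} extends the construction to the exclusion of several messages.

\subsection{Summaries Based on Three Partial Products}\label{sub:upper}

Construction \ref{con:guess} defines the guess, Lemma \ref{lem:guess} bounds its success probability, and Theorem \ref{thm:upper} converts it into schemes. The idea is that neighbor $j$ need not divide by $x_j$ exactly. An error in the quotient is harmless if multiplication by other inputs erases it. As more inputs are multiplied in, at most $w$ bits can be erased in total. Exchanging the roles of excluded and multiplied inputs, as in the sampling lemma of \cite{GW}, turns this into a bound on the combined ambiguity of all neighbors.

\begin{construction}\label{con:guess}
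Generate a random guess by the following steps.

Step 1: Draw a random partition $(S_1,S_2,S_3)$, and draw $u_1,u_2,u_3$ independently from $\mu$.

Step 2: For each $i\in[3]$, $j\in S_i$ and $x\in G$, independently draw $z$ from $\mu$ conditioned on
\[
z\,x\,u_{i+1}=u_iu_{i+1},
\]
and set $\phi_j(x)=z\,u_{i+1}u_{i+2}$. If there is no such $z$, set $\phi_j(x)=1$.
\end{construction}

\begin{lemma}\label{lem:guess}
For every $\mb x\in G^n$, the guess of Construction \ref{con:guess} is correct with probability at least $2^{-6\bar\ell(\mb x)}$.
\end{lemma}

\begin{IEEEproof}
For disjoint $A,B\subseteq[n]$, define
\begin{equation}\label{eq:h}
h(A,B)\triangleq\log\mu\{z\in G: zX_A=X_BX_A\}.
\end{equation}
The set in \eqref{eq:h} contains $X_B$ and grows with $A$. Thus $\Delta_jh\geq0$. Also $h\leq0$ and $h(\emptyset,B)=\log\mu(X_B)$, so Lemma \ref{lem:russo} gives
\begin{equation}\label{eq:loss}
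\int_0^{1-b}I_h(a,b)\,da\leq f(b).
\end{equation}

Fix the partition, and suppose that $u_i=X_{S_i}$ for all $i$. Let $j\in S_i$ and $v=X_{S_i\setminus\{j\}}$. The element $z$ that defines $\phi_j(x_j)$ is conditioned on $zx_ju_{i+1}=vx_ju_{i+1}$. This event contains the event $zu_{i+1}=vu_{i+1}$, on which $\phi_j(x_j)=vu_{i+1}u_{i+2}=y_j$. The conditional probability of the smaller event is $2^{-\Delta_jh(S_{i+1},S_i)}$. The draws for different $j$ are independent. Hence, given the partition, the guess is correct with probability at least $2^{-K}$, where
\[
K=\sum_{i=1}^3\Big(-\log\mu(X_{S_i})+\sum_{j\in S_i}\Delta_jh(S_{i+1},S_i)\Big).
\]
For each $i$, the first term has expectation $2\int_0^1(1-b)f(b)\,db$. By Lemma \ref{lem:russo} and \eqref{eq:loss}, the inner sum has expectation
\[
2\int_0^1b\int_0^{1-b}I_h(a,b)\,da\,db\leq2\int_0^1bf(b)\,db .
\]
Therefore $\E K\leq6\bar\ell(\mb x)$, and Jensen's inequality gives $\E2^{-K}\geq2^{-6\bar\ell(\mb x)}$.
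\end{IEEEproof}

\begin{theorem}\label{thm:upper}
Let $G$ be a commutative monoid of order $q=2^w\geq2$.
\begin{itemize}
\item[1)] For every $n$ and $\mu$, there is a broadcast scheme in which the summary of each $\mb x$ has length at most $6\bar\ell(\mb x)+\log(nw)+1$.
\item[2)] There is a list of $q^7$ maps $G\to G$ such that, for every $n$ and every $\mb x\in G^n$, some map $\phi$ in the list satisfies $\phi(x_j)=y_j$ for all $j\in[n]$. In particular, width $7w$ suffices, with one decoder for all $n$ and $j$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
For 1), apply Lemmas \ref{lem:cover} and \ref{lem:guess} with $\mathcal X=G^n$ and $\kappa=nw$.

For 2), associate with $\mb x$ a vector $\mb x'$ that has one slot for each $g\in G$ and one extra slot. Slot $g$ holds $g$ if $g$ occurs in $\mb x$, and holds $1$ otherwise. The extra slot holds the product of all occurrences in $\mb x$ other than the first occurrence of each value. The outgoing message of slot $x_j$ in $\mb x'$ is then $y_j$.

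Over all $n$, there are at most $q2^{q-1}<e^q$ different vectors $\mb x'$. Apply the two lemmas to this set, with uniform $\mu$ and $\kappa=q$. We obtain $q^7$ guesses, one of which is correct on any given $\mb x'$. Each guess yields the map $g\mapsto\phi_g(g)$.
\end{IEEEproof}

\subsection{Lower Bounds on the Length of Summaries}\label{sub:lower}

Construction \ref{con:graph} builds a monoid from a directed graph. Lemma \ref{lem:graph} bounds its summaries by the acyclic decoding argument of index coding \cite{BBJK}. Theorem \ref{thm:lower} then selects suitable graphs.

\begin{construction}\label{con:graph}
Let $\Gamma$ be a directed multigraph on $[n]$ with $t$ edges, each going from a smaller to a larger index. Let $\partial S$ be the set of edges from $S$ to $[n]\setminus S$. The monoid $G_\Gamma$ consists of an absorbing element $0$ and all pairs $(S,\mb v)$ with $S\subseteq[n]$ and $\mb v\in\{0,1\}^{\partial S}$. The product of $(S,\mb v)$ and $(S',\mb v')$ is $0$ if $S$ and $S'$ meet. Otherwise its set is $S\cup S'$, and each edge of $\partial(S\cup S')$ takes its bit from the factor that contains its tail.
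\end{construction}

The same description applies to a product of three factors in either grouping, so the operation is associative. It is commutative, and the pair with $S=\emptyset$ is the identity. We have
\begin{equation}\label{eq:order}
n\leq w\leq n+1+\max_S|\partial S| .
\end{equation}
Call $\mb x$ \emph{regular} if the set of $x_j$ is $\{j\}$ for each $j$. There are $2^t$ regular inputs.

\begin{lemma}\label{lem:graph}
In every broadcast scheme for $G_\Gamma$ with input size $n$, some regular input has a summary of length at least $t$.
\end{lemma}

\begin{IEEEproof}
We recover a regular input from its summary, so that the $2^t$ summaries are distinct. The message $x_n$ carries no bits. If $x_{j+1},\ldots,x_n$ are known, the decoders give $y_{j+1},\ldots,y_n$. These contain the bits on all edges that enter $j+1,\ldots,n$, which include all edges that leave $j$. Hence $x_j$ is known.
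\end{IEEEproof}

\begin{theorem}\label{thm:lower}
The following statements hold.
\begin{itemize}
\item[1)] For every fixed $n\geq2$, the factor $6$ in part 1) of Theorem \ref{thm:upper} cannot be replaced by a smaller constant.
\item[2)] There are commutative monoids with $w\to\infty$, and input sizes $n\leq w$, for which every broadcast scheme has width at least $(4-o(1))w$.
\item[3)] If $G$ is replaced by any finite nonabelian group, with products taken in index order, then every broadcast scheme with input size $2k+1$ has width at least $k$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
For 1), take any $\Gamma$ with $t$ edges. Put $\mu(0)=1/2$ and $\mu(S,\mb v)=2^{-1-n-|\partial S|}$. A regular input has $f(b)=n+1+b(1-b)t$, and so $\bar\ell(\mb x)=n+1+t/6$. By \eqref{eq:order}, $\log(nw)=o(t)$ as $t\to\infty$. Lemma \ref{lem:graph} gives the claim.

For 2), we need acyclic graphs whose directed cuts contain at most about a quarter of the edges. Such graphs are known to exist \cite{ABGLS}, and the following ones suffice. Let $n=d^2$. For each of the $M=n-d+1$ windows of $d$ consecutive indices, add an edge $i\to j$ for every pair $i<j$ in the window. Then $t=M\binom d2$.

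For any $S$, the numbers of edges leaving and entering $S$ add up to at most $Md^2/4$. Their difference is the sum over $S$ of out-degree minus in-degree. An index that lies in $d$ windows takes each position in a window once, so it contributes zero. There are fewer than $2d$ other indices, each of degree less than $d^2$. Thus $|\partial S|\leq Md^2/8+d^3$. By \eqref{eq:order}, $w\leq(1+o(1))t/4$ as $d\to\infty$, and Lemma \ref{lem:graph} applies.

For 3), fix a noncentral element $g$, and let $x_2=x_4=\cdots=x_{2k}=g$. By choosing the odd inputs, we can give $\alpha_i=x_1\cdots x_{2i-1}$, $i\in[k]$, arbitrary values and make the total product $1$. Then $y_{2i}=\alpha_ig^{-1}\alpha_i^{-1}$. So $(y_2,y_4,\ldots,y_{2k})$ takes at least $2^k$ values while the corresponding inputs stay fixed.
\end{IEEEproof}

\subsection{Summaries for Excluding Several Messages}\label{sub:several}

We now ask for $X_{[n]\setminus J}$ from the summary and $(x_j)_{j\in J}$, for every $J$ with $|J|\leq r$, where $r\geq2$. A guess now has one map $\phi_J$ for each such $J$, and Lemma \ref{lem:cover} holds unchanged. Construction \ref{con:several} reduces most sets $J$ to single exclusions by hashing. Lemma \ref{lem:several} controls the remaining sets by applying Lemma \ref{lem:russo} repeatedly.

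\begin{construction}\label{con:several}
Let $L=\lceil3r\log r\rceil$. Give each index one of $r+1$ colors, independently and uniformly. Each $J$ misses some color and is assigned to the first such color. For each color, let $B$ be the set of indices of the other colors, and treat all $J\subseteq B$ with $|J|\leq r$ by the following steps, using fresh randomness.

Step 1: Draw $L$ uniformly random maps $[n]\to[r^2]$. Each map cuts $B$ into $r^2$ cells. Apply Construction \ref{con:guess} with uniform $\mu$ to each cell, after adding an input equal to $1$ so that the product of the cell is guessed too. Call $J$ separated if some map is injective on $J$.

Step 2: Distribute the indices outside $B$ independently and uniformly among $R_1,\ldots,R_{r^2}$. For each $k$, draw $\rho_k$ uniformly from $[0,1]$, and form $A_k$ by keeping each index of $R_k$ independently with probability $\rho_k$. Let $C$ be the set of indices that were not kept. Guess $X_C$ and each $X_{A_k}$ uniformly from $G$. Write $a_k=X_{A_1}\cdots X_{A_k}$, with $a_0=1$.

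Step 3: Guess $X_{B\setminus J}\,a_{lr}$ by recursion on $l=|J|$. If $J$ is separated, obtain $X_{B\setminus J}$ from the cells of a map that is injective on $J$. This covers $l\leq1$. Otherwise write $J=\{j_1<\cdots<j_l\}$, $v=X_{B\setminus J}$ and $g_i=a_{(l-1)r+i}$. The recursion for $J\setminus\{j_i\}$ supplies $vx_{j_i}g_0$, and hence $vx_{j_i}g_i$. Draw $z$ uniformly from the solutions of
\[
zx_{j_i}g_i=vx_{j_i}g_i,\qquad i\in[l],
\]
independently for each $J$ and each value of $(x_j)_{j\in J}$. Return $za_{lr}$.

Step 4: Multiply the result by $X_C\prod_{k>lr}X_{A_k}$ to obtain the value of $\phi_J$.

Steps 3 and 4 use the guessed values in place of the true ones, and a draw from an empty set returns $1$.
\end{construction}

For the analysis, fix $\mb x$, a color and $l\in[r]$, and let $g_0,\ldots,g_l$ have their true values. For a tuple $J=(j_1,\ldots,j_k)$ of $k\leq l$ distinct indices in $B$, define
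\[
Z(J,v)\triangleq\{z\in G: zx_{j_i}g_i=vx_{j_i}g_i\text{ for all }i\in[k]\}
\]
and, with $v=X_{B\setminus J}$,
\[
\lambda(J)\triangleq\log\frac{|Z(J,v)|}{|\{z\in Z(J,v):zg_k=vg_k\}|}\geq0 .
\]
Both sets contain $v$. Let $M_k$ be the expected sum of $\lambda(J)$ over all such tuples of length $k$.

\begin{lemma}\label{lem:several}
We have $M_l\leq r^{3l}w$.
\end{lemma}

\begin{IEEEproof}
Since $M_0\leq w$, it suffices to prove $M_k\leq r^3M_{k-1}$ for $k\in[l]$. Fix a tuple $J'$ of length $k-1$. Write $B'=B\setminus J'$, $A=A_{(l-1)r+k}$ and $N=B'\cup R_{(l-1)r+k}$. Condition on $J'\subseteq B$, on the set $N$, and on the placement of all indices outside $N$.

Now $g_0,\ldots,g_{k-1}$ are fixed. The pair $(A,B')$ is distributed as under $\E_{a,b}$, where $b/(1-b)=r^3$ and $a$ is uniform on $[0,1-b]$. Define
\[
h(A,B')=\log\big|\{z\in Z(J',X_{B'}): zg_{k-1}X_A=X_{B'}g_{k-1}X_A\}\big| .
\]
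Since $g_k=g_{k-1}X_A$, appending any $j\in B'$ to $J'$ gives $\lambda(J',j)=\Delta_jh(A,B')$. Also, $h(N\setminus B',B')-h(\emptyset,B')\leq\lambda(J')$. Lemma \ref{lem:russo} therefore gives
\[
\E\sum_{j\in B'}\lambda(J',j)\leq\frac b{1-b}\,\E\lambda(J')=r^3\,\E\lambda(J').
\]
Average over the conditioning, multiply by the probability of $J'\subseteq B$, and sum over $J'$.
\end{IEEEproof}

\begin{theorem}\label{thm:several}
For every commutative monoid of order $2^w\geq2$, every $r\geq2$ and every $n$, there is a summary of width $O(r^4w\log r)$ that, together with $(x_j)_{j\in J}$, determines $X_{[n]\setminus J}$ whenever $|J|\leq r$. The implied constant is absolute.
\end{theorem}

\begin{IEEEproof}
Use $r$ slots for each $g\in G$, holding its first $r$ occurrences and padded with $1$'s. Use one more slot for the product of all other occurrences. Excluding $k$ inputs equal to $g$ amounts to excluding the first $k$ slots of $g$. So we may assume $n=rq+1$.

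Fix $\mb x$, and condition on the colors, the maps and the sets $A_k$. For one color, all guesses in Steps 1 and 2 are correct with probability at least $q^{-6Lr^2-r^2-1}$. Suppose that this happens and that Step 3 is correct for all sets of size less than $l$. Then it is correct for the separated sets of size $l$. For the other sets $J$ of size $l$, it is correct independently with probability at least $2^{-\lambda(J)}$, because $g_l\mid a_{lr}$.

A random map is injective on $J$ with probability more than $1/2$. Hence $J$ is unseparated with probability at most $2^{-L}\leq r^{-3r}$, independently of $B$ and the sets $A_k$. By Lemma \ref{lem:several}, the expected sum of $\lambda(J)$ over the unseparated sets of all sizes is at most $rw$. Summing over the colors and using Jensen's inequality, the whole guess is correct with probability at least
\[
q^{-(r+1)(6Lr^2+r^2+r+1)} .
\]
Apply Lemma \ref{lem:cover} with $\kappa=nw$, and note that $\log\kappa=O(w+\log r)$.
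\end{IEEEproof}

\section{Serial Node Processors}\label{sec:serial}

The encoders above see all inputs at once. A \emph{serial processor} instead reads one incoming message at a time from a read-only buffer, and writes each outgoing message once to a write-only buffer. It may consult the multiplication table of $G$. Its memory is the number of working bits. Section \ref{sub:random} gives a randomized processor, and Section \ref{sub:det} gives a deterministic one.

\subsection{A Randomized Processor}\label{sub:random}

Construction \ref{con:serial} runs a product forward and records the information that is lost in one integer, so that the run can be reversed. The recording uses asymmetric numeral systems \cite{Duda}, and a similar buffer is used to reverse multiplications in \cite{MDA}. Theorem \ref{thm:serial} uses \eqref{eq:loss} to show that the integer stays short.

\begin{construction}\label{con:serial}
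Fix an order on $G$, and number the elements of each subset of $G$ from zero.

Step 1: Draw a random partition, and order the indices by their marks. In one pass, compute $u_i=X_{S_i}$ for $i\in[3]$. Set $s=0$.

Step 2: For $i=1,2,3$, set $v=u_{i+1}$ and visit the indices $j\in S_i$ in order. At $j$, let $v'=vx_j$ and
\[
Z^*=\{z:zu_{i+1}=v\}\ \subseteq\ Z=\{z:zu_{i+1}x_j=v'\}.
\]
Write $s=k|Z^*|+\rho$ with $0\leq\rho<|Z^*|$. Let $z$ be element number $\rho$ of $Z^*$, and let $\rho'$ be its number in $Z$. Replace $(s,v)$ by $(k|Z|+\rho',v')$. If $s$ exceeds $nq^7$, restart from Step 1.

Step 3: For $i=3,2,1$, set $v=u_iu_{i+1}$ and $\pi=1$, and visit the indices $j\in S_i$ in reverse order. At $j$, undo the update of $(s,v)$, output $y_j=v\pi u_{i+2}$, and replace $\pi$ by $\pi x_j$.
\end{construction}

\begin{theorem}\label{thm:serial}
Let $G$ be a finite commutative monoid. Given read-only access to the random orders and partitions, Construction \ref{con:serial} computes $\mb y$ without error. On every input, it uses $O(w+\log n)$ bits of memory and at most $5n$ expected reads.
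\end{theorem}

\begin{IEEEproof}
For $j\in S_i$, let $B_j$ be the set of indices of $S_i$ that precede $j$. Before the update at $j$, we have $v=X_{B_j}u_{i+1}$, so $Z^*$ is nonempty.

The update can be undone. The values $v'$, $x_j$ and $u_{i+1}$ determine $Z$. Division of the new $s$ by $|Z|$ gives $k$ and $z$. Then $v=zu_{i+1}$, which determines $Z^*$, $\rho$ and the old $s$. In Step 3, $\pi$ is the product of the inputs of $S_i$ after $j$, so the outputs are correct. The sets $Z$ and $Z^*$ can be scanned without being stored, which gives the memory bound.

Let $\Lambda$ be the sum of $\log(|Z|/|Z^*|)$ over all $n$ indices, ignoring restarts. An update multiplies $s$ by at most $|Z|/|Z^*|\geq1$ and adds at most $q$. Hence $s\leq nq2^\Lambda$ throughout. The term of $j\in S_i$ in $\Lambda$ is $\Delta_jh(S_{i+1},B_j)$, where $h$ is given by \eqref{eq:h} with uniform $\mu$.

Fix the cut points, and suppose that the mark of $j$ is at distance $b$ from the left end of the $i$-th interval. Each other index then lies in $B_j$ with probability $b$ and in $S_{i+1}$ with probability $p_{i+1}$. By \eqref{eq:loss} and $I_h\geq0$,
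\[
\E\Lambda=3\cdot2\int_0^1\int_0^p\int_0^{1-p}I_h(a,b)\,da\,db\,dp\leq6\int_0^1pw\,dp=3w .
\]
A restart requires $\Lambda>6w$, which has probability at most $1/2$. So there are at most two attempts in expectation, each with at most $2n$ reads. Step 3 makes $n$ more reads.
\end{IEEEproof}

\subsection{A Deterministic Processor}\label{sub:det}

We next build a summary in one pass and in any given order, as a two-minimum finder does. Lemma \ref{lem:majority} gives an explicit decoder for most inputs, and Construction \ref{con:det} keeps the number of exceptions small by a potential of Erd\H{o}s--Selfridge type \cite{ES}.

A \emph{split} of $\mb x$ is a triple $(X_{S_1},X_{S_2},X_{S_3})$, where $S_1,S_2,S_3$ partition $[n]$ and may be empty. A split \emph{serves} $x$ if $x$ divides all three entries.

\begin{lemma}\label{lem:majority}
Let $(u_1,u_2,u_3)$ be a split of $\mb x$, and suppose that $x_jz_i=u_i$ for $i\in[3]$. Then at least two of $z_1u_2u_3$, $u_1z_2u_3$ and $u_1u_2z_3$ equal $y_j$.
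\end{lemma}

\begin{IEEEproof}
By symmetry, let $j\in S_1$, and put $v=X_{S_1\setminus\{j\}}$. Then $u_1z_2u_3=vx_jz_2u_3=vu_2u_3=y_j$. The same calculation applies to $u_1u_2z_3$.
\end{IEEEproof}

\begin{construction}\label{con:det}
Maintain a split $(u_1,u_2,u_3)$ of the inputs read so far, the multiset $U$ of those that it does not serve, and the product $\pi$ of the others. Start with $u_1=u_2=u_3=\pi=1$ and $U=\emptyset$. Let $\nu(g)$ be the number of inputs read so far that do not divide $g$, and define
\[
\Phi\triangleq\sum_{i=1}^3\ \sum_{g:\,u_i\mid g}(3/2)^{\nu(g)} .
\]
When $x$ arrives, multiply one entry of the split by $x$, chosen to minimize the new value of $\Phi$. Add $x$ to $U$, and move all served members of $U$ into $\pi$.
\end{construction}

\begin{theorem}\label{thm:det}
For every finite commutative monoid and every $n$, Construction \ref{con:det} computes a summary in one pass, with a state of at most $6w+4$ messages. Moreover, a summary can be computed along any multi-input tree of height $t$ with leaves $x_1,\ldots,x_n$, with at most $6w+3t+1$ messages on each edge.
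\end{theorem}

\begin{IEEEproof}
A served input remains served. If $u_i\mid g$, then an input that does not divide $g$ does not divide $u_i$, and so it is unserved. Hence each of the three candidate values of $\Phi$ can be computed from the state and $x$.

Suppose that the entry is chosen uniformly at random. No new term enters $\Phi$, since $u_ix\mid g$ implies $u_i\mid g$. If $x\mid g$, the term of $(i,g)$ does not grow. If $x\nmid g$, it vanishes with probability $1/3$ and is otherwise multiplied by $3/2$. So the best choice does not increase $\Phi$, which starts at $3q$. Keeping only the terms with $g=u_i$ and using convexity, we get
\[
|U|\leq\nu(u_1)+\nu(u_2)+\nu(u_3)\leq3\log_{3/2}q<6w .
\]
The state is a summary. If the split serves $x_j$, Lemma \ref{lem:majority} gives $y_j$ by a majority vote. Otherwise $x_j\in U$, and $y_j$ is $\pi$ times the product of $U$ with one copy of $x_j$ removed.

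For a tree, a node of height $k$ holds $k$ splits of the inputs below it. It also holds a multiset $U$ of at most $6w$ of these inputs, and the product $\p�pi$ of the others, each of which is served by one of the splits. A leaf $x_j$ holds $U=\{x_j\}$ and $\pi=1$.

An internal node of height $k$ first pads each child's list to $k-1$ splits with copies of $(P,1,1)$, where $P$ is that child's total product. It multiplies the lists position by position and entry by entry, which preserves every served input. Let $\pi_0$ be the product of the children's values of $\pi$. The node runs Construction \ref{con:det} on the multiset sum of the children's multisets and obtains $(u_1,u_2,u_3,U',\pi')$. It appends the split $(\pi_0u_1,u_2,u_3)$ and keeps $U'$ and $\pi_0\pi'$. The invariant holds, and the root's state is decoded as before.
\end{IEEEproof}

\section{The Lowest Complexity Without Wider Messages}\label{sec:lut}

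The preceding summaries are wider than a message. This section shows that, without any widening, only groups allow a saving over two-input structures.

\begin{definition}
An LUT circuit over $G$ is a directed acyclic graph with sources $x_1,\ldots,x_n$, in which every other node $v$ has $d_v\geq1$ incoming edges and applies an arbitrary map $G^{d_v}\to G$. Its weight is $\sum_v(d_v-1)$. A node carries a function of $\mb x$ if the value of the node determines that function.
\end{definition}

If the carried function is onto $G$, then the value of the node is a fixed permutation of it, because $G$ is finite. Let $W(n)$ be the lowest weight of a circuit in which each of $y_1,\ldots,y_n$ and $X_{[n]}$ is carried by some node. The next lemma extends the elimination argument of \cite{HCZ}. The new difficulty is that an arbitrary circuit may use its outputs, or the total product, to compute other outputs.

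\begin{lemma}\label{lem:lut}
If $G$ is not a group and $n\geq3$, then $W(n)\geq W(n-1)+3$.
\end{lemma}

\begin{IEEEproof}
Take a circuit of weight $W(n)$. We may assume that it has no parallel edges and that $d_v\geq2$ for all $v$, since a one-input node can be absorbed into its successors. Let $T$ carry $X_{[n]}$, and let $Y_j$ carry $y_j$. None of these nodes is a source. Also $T\neq Y_j$, since the value of $Y_j$ does not depend on $x_j$. Let $o_j$ be the out-degree of $x_j$.

Set $x_j=1$ and delete this source. The result is a circuit for input size $n-1$, and the weight has dropped by $o_j$. The nodes that now have one input are the former two-input nodes fed by $x_j$. For a node $v$, let $\hat v$ be the first node that is not of this kind when we go backward from $v$, starting with $v$ itself.

Both $\hat T$ and $\hat Y_j$ carry $X_{[n]\setminus\{j\}}$. So they are not sources, and their values are permutations of each other. If they are different nodes, the later one in a topological order can be made a one-input function of the earlier one. The weight then drops by at least $o_j+1$ in total. Call $j$ \emph{exceptional} if $\hat T=\hat Y_j$.

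If $j$ is exceptional, then $T$ is a two-input node fed by $x_j$. Otherwise $\hat T=T$, and in the original circuit $y_j$ is a function of $x_j$ and $X_{[n]}=x_jy_j$. Multiplication by every element would then be injective, and $G$ would be a group. Since $T$ depends on at least three inputs, it follows that at most one index is exceptional.

Suppose that no choice of $j$ saves $3$. Then $o_j\leq1$ for each nonexceptional $j$, and $o_j\leq2$ for an exceptional $j$. Let $v$ be the first nonsource node in a topological order. It cannot have two inputs $x_i,x_j$ that both have out-degree $1$. Indeed, with the other inputs set to $1$, the $q$ possible values of $v$ would have to determine the $q^2$ values of $(y_j,y_i)=(x_i,x_j)$. Therefore $v$ has exactly two inputs, say $x_i$ with $o_i=1$ and $x_j$ with $j$ exceptional.

Neither $T$ nor $Y_j$ equals $v$, as both depend on a third input. Thus $x_j$ feeds exactly $v$ and $T$, and $Y_j=\hat Y_j=\hat T$ is an ancestor of $T$. So $x_i$ and $x_j$ reach $Y_j$ only through $v$. With the other inputs set to $1$, we see that $v$ carries $y_j=x_i$. Since $v$ depends only on $x_i$ and $x_j$, its value is always a permutation of $x_i$. The edge from $x_j$ to $v$ can then be deleted, which contradicts the minimality of the weight.
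\end{IEEEproof}

As in \cite{LHT}, let $c_i\geq0$ be the complexity factor of an $i$-input node, with $c_1=0$. The complexity of a circuit is the sum of these factors.

\begin{theorem}\label{thm:lut}
Let $G$ be a finite commutative monoid that is not a group, and let $n\geq3$. Every LUT circuit over $G$ that computes $\mb y$ has weight at least $3n-6$. If $c_i\geq(i-1)c_2$ for all $i\geq2$, then the lowest complexity of such a circuit is exactly $(3n-6)c_2$.
\end{theorem}

\begin{IEEEproof}
We have $W(2)\geq1$, so Lemma \ref{lem:lut} gives $W(n)\geq3n-5$. One more two-input node produces $X_{[n]}=x_1y_1$ from a circuit for $\mb y$, so that circuit has weight at least $3n-6$. Under the assumption on $c_i$, the complexity is at least $c_2$ times the weight. The structures with $3n-6$ two-input nodes in \cite{HCZ} attain the bound.
\end{IEEEproof}

The assumption on $c_i$ holds for the table sizes $c_i=q^i$, $i\geq2$. If $G$ is a group, then $2n-2$ two-input nodes suffice: compute $y_n$, then $X_{[n]}$, and then $n-1$ quotients. Hence, for $n\geq5$, the smallest two-input structures are optimal among all two-input LUT circuits if and only if $G$ is not a group. It matters that every node is counted. For Boolean AND, $2n-3$ AND gates suffice when XOR gates are free \cite{Haner}.

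\section{Conclusion}\label{sec:con}

Short summaries are not peculiar to addition and the minimum. Every finite commutative monoid has a broadcast summary that is a constant factor wider than one message, and six is the optimal factor for variable-length messages. The same estimate yields a randomized serial processor with a linear expected number of reads and $O(w+\log n)$ bits of memory. When no wire is wider than a message, $3n-6$ two-input nodes are necessary for every monoid other than a group.

Three questions remain open. For fixed-length messages and $\log n=o(w)$, the optimal worst-case factor is only known to lie between four and six. The dependence on $r$ in Theorem \ref{thm:several} has not been optimized. Finally, we do not know whether a deterministic one-pass processor can always build a summary with $O(w)$ bits of state.

\end{document}
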